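# The Exact Cost Of Extreme Computational Errors In Operator Splitting Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines what an operator splitting algorithm must pay for computational errors that are rare but arbitrary in size and direction. Let a nonexpansive operator on $\mathbb R^n$ have a fixed point within distance $R$ of the starting point. If $K$ of its $N$ evaluations may be wrong, the smallest residual that can be guaranteed in high dimension is exactly $2R/(N-2K+1)$. If instead each entry of each evaluation may be wrong independently with probability $p<1/2$, reaching residual $\varepsilon$ takes
$$(1+o(1))\,\frac{2R}{\varepsilon}\,\frac{\log n}{(1-2p)\log\frac{1-p}{p}}$$
evaluations when $R/\varepsilon\to\infty$ and $\log(R/\varepsilon)=o(\log n)$. Both results consist of an algorithm and a matching lower bound. We deduce objective bounds for proximal-gradient descent and proximal ADMM. For a class of composite problems that includes the LASSO, we obtain the accelerated rate $12LR^2/(N-2K)^2$ and show that its order is optimal. No bound depends on the range, mean or variance of the extreme errors.

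**Key words.** Convex Optimization, Operator Splitting Algorithms, ADMM, Halpern Iteration, Fault Tolerance

**AMS subject classifications.** 47J26, 65K05, 68Q17, 90C25

## 1. INTRODUCTION

Consider the composite problem
$$\underset{x\in\mathbb R^n}{\text{minimize}}\quad f(x)=g(x)+h(x) \tag{1.1}$$
and its linearly constrained variant
$$\underset{x,z}{\text{minimize}}\quad g(x)+h(z)\quad\text{subject to}\quad Ax+Bz=c, \tag{1.2}$$
where $g$ and $h$ are closed, proper and convex. Proximal-gradient descent (PGD), Douglas–Rachford splitting and the alternating direction method of multipliers (ADMM) solve such problems by iterating an operator $T$. This operator is nonexpansive in a suitable Euclidean norm, and its fixed points encode the solutions.

In exact arithmetic, the best way to use $T$ is known. If a fixed point lies within distance $R$ of $x^0$, Halpern's iteration [12],
$$x^{k+1}=\frac{1}{k+2}x^0+\frac{k+1}{k+2}Tx^k, \tag{1.3}$$
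gives $\|x^N-Tx^N\|\le 2R/(N+1)$ [15, 17]. No deterministic method guarantees less in high dimension [20].

Low-power hardware does not evaluate $T$ exactly. Hamadouche, Wallace and Mota [13] observed that errors in reduced-precision solvers are usually small and occasionally extreme. They sought guarantees that can be computed before the solver is run. Their bounds describe the unmodified algorithms and deteriorate as the extreme errors grow.

This leaves the design question open: *what can the best algorithm guarantee on such hardware?* The classical remedy is to repeat every evaluation and vote. It multiplies the cost by $2K+1$ against $K$ arbitrary errors, and by a logarithm against random errors. We determine when such a multiplier can be removed and when it cannot.

### 1.1. Our approach

We use a convergence proof as a run-time assertion. The invariant behind (1.3) can be written as
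$$(k+1)\|x^{k+1}-x^k\|\le\|x^{k+1}-x^0\|.$$
Testing it requires no evaluation beyond the one that produces $x^{k+1}$. It also implies the next invariant, whatever the origin of $x^k$. We therefore advance when the assertion holds and retreat one step when it fails. A counting argument shows that each error costs two iterations.

The usual invariant of accelerated PGD involves the unknown minimizer and cannot be tested. We construct an accelerated method whose invariant can be. Our lower bounds use operators that reveal one hidden direction at a time.

### 1.2. Applications

Embedded model predictive control (MPC) must solve an optimization problem within a fixed iteration budget. Voltage scaling, overflow and bit flips can produce errors with no useful bound on their size. Our results give such a budget from the frequency of these events alone. The assertions may run on the unreliable hardware too.

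### 1.3. Contributions

- We find the exact minimax residual under $K$ arbitrary errors, for nonexpansive operators and for contractions (Theorem 3.4). Objective bounds for PGD and ADMM follow (Theorem 3.5).
- We show that the accelerated rate survives at the same price of two iterations per error when $g$ is a smooth proximable function of a linear map (Theorem 3.6).
- We allow round-off in every evaluation (Theorem 3.7). Random errors of frequency $p<1/2$ cost an asymptotic factor of at most $1/(1-2p)$ and need logarithmic memory (Corollary 3.8).
- For entrywise errors, we prove that a factor logarithmic in the dimension is unavoidable, and we find its sharp constant (Theorem 3.9).

### 1.4. Organization

Section 2 reviews the closest bounds and the origins of our tools. Section 3 states the algorithms and error models and proves the results. Section 4 evaluates the bounds for sparse MPC, and Section 5 concludes.

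## 2. RELATED WORK

Schmidt, Le Roux and Bach [23] bound the objective error of inexact PGD and its accelerated version by weighted sums of error norms. Probabilistic versions for centered errors appear in [14]. For large $k$, the refinement in [13] takes the form
$$f(x^{k+1})-f(x^\star)\lessapprox \mathbb E[\epsilon_h]+\frac{\gamma(\sigma_h+\sigma_g+\sigma_r)}{\sqrt k}+\frac{\|x^\star-x^0\|^2}{2sk}. \tag{2.1}$$
Here $s$ is the stepsize, $\epsilon_h$ is the proximal error, $\gamma$ sets the confidence, and the $\sigma$'s are standard deviations of the error terms. That result assumes bounded errors and a probabilistic bound on the distance of the iterates to a solution.

For nonexpansive operators evaluated with errors $e_i$, Lee [16] recently proved that the dual Halpern iteration satisfies
$$\|x^N-Tx^N\|\le\frac{8R}{N+4}+4\sum_{i=0}^{N-1}\frac{\|e_i\|}{N-i+2}. \tag{2.2}$$
Unbiased stochastic evaluations are studied in [7], and adversarial subgradient errors in [10]. One sufficiently large error makes (2.2) vacuous, and extreme errors inflate the variances in (2.1).

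Work on silent hardware faults includes fixed-point iterations that reject large errors [26], self-stabilizing linear solvers [22], checkpointing with verification [1], and asynchronous accelerated iterations [5]. To our knowledge, it does not identify an optimal rate.

Several of our tools are borrowed. The coefficients for contractions, the case $K=0$ of Theorem 3.4(a)–(b), and the cyclic shift behind Lemma 3.3 are due to Park and Ryu [20]. Lemma 3.2 recasts the potential arguments of [6, 20] so that they apply at arbitrary points. Backtracking followed by a chain of confirmations comes from noisy search [8]; see also search with lies [21] and interactive coding [24]. Flattening a hard instance to defeat randomized methods follows [3]. Logarithmic redundancy for noisy circuits goes back to von Neumann [28], with lower bounds in [9]. The divergence in Theorem 3.9 also occurs in noisy sorting [11].

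## 3. MAIN RESULTS

We translate coordinates so that the starting point is $x^0=0$. Logarithms are natural.

### 3.1. Setup and algorithms

A *step* takes a state $w$, computes a candidate $w^+$, and tests an assertion. It *accepts* if the assertion holds. The following scheme runs steps $0,\dots,m-1$, where $m\ge1$, with a budget of $N$ iterations.

**Algorithm 1 (rollback).** Store $w^0$ and set the level $\ell=0$. Repeat $N$ times:

1. If $\ell<m$, execute step $\ell$ on $w^\ell$. If it accepts, store its candidate as $w^{\ell+1}$.
2. If $\ell\ge m$, execute step $m-1$ on $w^{m-1}$ again. Accept if its assertion holds and its candidate equals the stored $w^m$. Store nothing.
3. After acceptance set $\ell\leftarrow\ell+1$. Otherwise set $\ell\leftarrow\max\{\ell-1,0\}$.

Return $w^m$ if $\ell\ge m$, and $w^0$ otherwise.

For an operator with Lipschitz constant $\rho\in(0,1]$, define
$$a_k=\sum_{i=0}^k\rho^{-2i},\qquad \beta_k=\frac{a_k}{a_k+\rho^2},\qquad \kappa_k=\frac{\rho^{-k}}{a_k},\qquad E_k=\frac{(1+\rho)R}{\sum_{i=0}^k\rho^{-i}}.$$
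The $k$th *anchored step* is
$$x^+=\beta_kTx,\qquad\text{assert}\quad\|x^+-x\|\le\kappa_k\|x^+\|. \tag{3.1}$$
For $\rho=1$ we have $\beta_k=\frac{k+1}{k+2}$, $\kappa_k=\frac1{k+1}$ and $E_k=\frac{2R}{k+1}$.

### 3.2. Problem assumptions and error models

**Assumption 1.** The operator $T:\mathbb R^n\to\mathbb R^n$ is $\rho$-Lipschitz in a Euclidean norm, with $0<\rho\le1$. It has a fixed point $x^\star$ with $\|x^\star\|\le R$.

**Model 1 (worst-case errors).** At most $K$ of the $N$ iterations are faulty. A faulty iteration returns an arbitrary candidate and an arbitrary verdict. An adversary who knows the problem and the history chooses the faults. The stored states and the level counter are reliable.

**Model 2 (random errors).** Faults act as in Model 1. Conditionally on the past, each iteration is faulty with probability at most $p<1/2$.

**Model 3 (entrywise errors).** In each evaluation of $T$, each of the $n$ entries is faulty with probability $p\in(0,1/2)$, independently of the other entries and of the past. The adversary chooses the values of the faulty entries. Other arithmetic is reliable.

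In the lower bounds, only oracle answers can be wrong, and the method has unlimited exact computation and memory.

The next lemma accounts for the faults. Call a level $k\le\ell$ *sound* if every correct iteration at level $k$, applied to the currently stored states, would accept. The word "every" matters only when correct iterations carry round-off.

**Lemma 3.1 (Two iterations per error).** *Suppose that level $0$ is sound, and that level $k+1$ is sound whenever a correct iteration has just accepted at level $k$. If at most $K$ iterations are faulty and $N\ge m+2K$, then Algorithm 1 ends with a sound level $k$ satisfying $m\le k\le\ell\le N$.*

*Proof.* Soundness of level $k$ depends only on $w^0,\dots,w^{\min\{k,m\}}$, which do not change while $\ell\ge k$. Let $\Phi$ be the number of sound levels minus the number of unsound levels among $1,\dots,\ell$.

A correct iteration that accepts adds a sound level. A correct iteration that rejects removes an unsound level. In both cases $\Phi$ increases by one. A faulty iteration adds or removes at most one level, so it decreases $\Phi$ by at most one.

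At the end $\Phi\ge N-2K\ge m$. Hence at least $m$ positive levels are sound, and one of them has index at least $m$. ∎

Call a sequence of steps *self-checking* if step $0$ accepts $w^0$ and the following holds for **every** state $w$: if step $k$ accepts $w$ with candidate $w^+$, then step $k+1$ accepts $w^+$. Such steps satisfy the hypotheses of Lemma 3.1. Its conclusion then gives
$$w^m\text{ is the exact candidate of step }m-1\text{ at }w^{m-1},\text{ and that step accepts.} \tag{3.2}$$
The state $w^m$ need not be the one that an error-free run would produce.

### 3.3. Exact bounds for general splitting operators

Define $Q_k(x,y)=a_k\|x-y\|^2+\rho^2\|x\|^2-\|y\|^2$.

**Lemma 3.2 (The anchored assertion).** *Let $T$ be $\rho$-Lipschitz. Step $k$ in (3.1) accepts $x$ if and only if $Q_k(x,Tx)\le0$, and these steps are self-checking. Under Assumption 1, $Q_k(x,Tx)\le0$ implies $\|x-Tx\|\le E_k$.*

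*Proof.* We have $a_k+\rho^2=\rho^2a_{k+1}$ and $(1-\rho^2)a_k+\rho^2=\rho^{-2k}$. Completing squares gives, for all $x,y,y'$,
$$Q_k(x,y)=(a_k+\rho^2)\left(\|\beta_ky-x\|^2-\kappa_k^2\|\beta_ky\|^2\right), \tag{3.3}$$
$$Q_{k+1}(\beta_ky,y')=\frac{a_k}{\rho^2}\left(\|y'-y\|^2-\rho^2\kappa_k^2\|\beta_ky\|^2\right). \tag{3.4}$$
The first claim follows from (3.3). Step $0$ accepts $x^0=0$ because $\kappa_0=1$. If step $k$ accepts $x$, then $\|Tx^+-Tx\|\le\rho\kappa_k\|x^+\|$. Thus $Q_{k+1}(x^+,Tx^+)\le0$ by (3.4).

Now suppose $Q_k(x,y)\le0$ with $y=Tx$, and put $r=\|x-y\|$. If $\rho=1$, then $\|y-x^\star\|\le\|x-x^\star\|$ gives
$$(k+1)r^2\le\|y\|^2-\|x\|^2\le2\langle y-x,x^\star\rangle\le2Rr.$$
If $\rho<1$, use the identity
$$\|y-\rho^2x\|^2=(1-\rho^2)\left(\|y\|^2-\rho^2\|x\|^2\right)+\rho^2\|x-y\|^2.$$
At $(x,y)$ it gives $\|y-\rho^2x\|\ge\rho^{-k}r$. At $(x-x^\star,y-x^\star)$ it gives $\|y-\rho^2x-(1-\rho^2)x^\star\|\le\rho r$. Hence $(\rho^{-k}-\rho)r\le(1-\rho^2)R$, which is $r\le E_k$. ∎

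We next define the operators used in the lower bounds. Take orthonormal vectors $u_0,\dots,u_m$ and set
$$\sigma^2=\sum_{i=0}^m\rho^{2i},\qquad b_\star=\frac{(1+\rho^{m+1})R}{\sigma},\qquad R'=b_\star\sqrt{m+1}+2R.$$
For $0\le\tau<b_\star/(m+1)$, let $b=b_\star-(m+1)\tau$ and $\theta(t)=\min\{\max\{t-\tau,0\},b\}$. Let $P$ be the projection onto the ball of radius $R'$ about the origin. Define
$$Tx=\big(b-\rho\,\theta(z_m)\big)u_0+\rho\sum_{i=1}^m\theta(z_{i-1})u_i,\qquad z_i=\langle u_i,Px\rangle. \tag{3.5}$$

**Lemma 3.3 (Hard operators).** *The operator (3.5) satisfies Assumption 1. If $z_m\le\tau$, then*
$$\|x-Tx\|\ge E_m-\frac{2(m+1)\tau}{\sigma}. \tag{3.6}$$

*Proof.* Since $P$ and $\theta$ are nonexpansive, $T$ is $\rho$-Lipschitz.

For $z_0\in[0,b]$, define $z_i=\rho\theta(z_{i-1})$ recursively. The continuous function $z_0+\rho\theta(z_m)-b$ is negative at $0$ and nonnegative at $b$. Choose $z_0$ to be a root. Induction gives $0\le z_i\le\rho^iz_0$ and $\rho\theta(z_m)\ge\rho^{m+1}z_0-(m+1)\tau$. Therefore $(1+\rho^{m+1})z_0\le b_\star$. The point $\sum_i z_iu_i$ has norm at most $\sigma z_0\le R$ and is fixed by $T$.

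Now let $x$ satisfy $z_m\le\tau$. We always have $\|Tx\|\le b\sqrt{m+1}$, so $\|x\|>R'$ implies a residual of at least $2R\ge E_m$. Otherwise $Px=x$. The residual then has coordinates $r_0=z_0-b$ and $r_i=z_i-\rho\theta(z_{i-1})$ along the $u_i$.

The function $\theta$ is nondecreasing, and $\theta(t)\ge t-\tau$ for $t\le b$. By induction,
$$z_i\ge\rho^i\Big(b-\sum_{j=0}^i\rho^{-j}|r_j|\Big)-i\tau.$$
Taking $i=m$ and applying the Cauchy–Schwarz inequality gives
$$\sqrt{a_m}\,\|x-Tx\|\ge b_\star-2\rho^{-m}(m+1)\tau.$$
Finally, $\sqrt{a_m}=\rho^{-m}\sigma$ and $(1+\rho)\sigma^2=(1+\rho^{m+1})\sum_{i=0}^m\rho^i$. Thus $b_\star/\sqrt{a_m}=E_m$, and (3.6) follows. ∎

**Theorem 3.4 (Exact minimax residual under $K$ arbitrary errors).** *Consider Assumption 1 and Model 1, and let $m=N-2K\ge1$.*

*(a) Algorithm 1 with the steps (3.1) returns a point satisfying $\|x^m-Tx^m\|\le E_m$. For $\rho=1$, this is*
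$$\|x^m-Tx^m\|\le\frac{2R}{N-2K+1}.$$

*(b) If $n\ge2m+1$, every deterministic method using $N$ evaluations has residual at least $E_m$ for some admissible operator and errors.*

*(c) Fix $\varepsilon<E_m$. As $n\to\infty$, no randomized method using $N$ evaluations can guarantee residual at most $\varepsilon$ with probability greater than $1/2+o(1)$.*

*Proof.* (a) By (3.2) and Lemma 3.2, $Q_m(x^m,Tx^m)\le0$. The same lemma bounds the residual.

(b) Take $\tau=0$. On receiving query $t\le m$, choose a unit vector $u_{t-1}$ orthogonal to the first $t$ queries and the earlier $u_i$. Answer the query $x$ with
$$bu_0+\rho\sum_{i=1}^{t-1}\theta(\langle u_{i-1},Px\rangle)u_i. \tag{3.7}$$
After $m$ queries, choose a unit vector $u_m$ orthogonal to all of them and to $u_0,\dots,u_{m-1}$.

Let $T_+$ and $T_-$ be the operators (3.5) with last vector $u_m$ and $-u_m$. Both agree with all answers so far. Answer the next $K$ queries with $T_+$ and the last $K$ with $T_-$. The transcript has at most $K$ errors whichever operator is the true one. The output has $z_m\le0$ for one of the two, and (3.6) applies.

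(c) Choose $\tau>0$ so small that the right side of (3.6) exceeds $\varepsilon$. Draw distinct coordinates $j_0,\dots,j_m$ uniformly. Put $u_i=e_{j_i}$ for $i<m$ and $u_m=\pm e_{j_m}$ with a random sign. Say that $x$ *lists* coordinate $j$ if $|(Px)_j|>\tau$. A point lists at most $\Gamma=(R'/\tau)^2$ coordinates.

When the method receives the answers (3.7), its query $t$ depends only on its random seed and $j_0,\dots,j_{t-2}$. That query lists one of $j_{t-1},\dots,j_m$ with probability at most $(m+1)\Gamma/(n-m)$. So, with probability $1-o(1)$, the first $m$ answers are correct for both signs. Continue as in (b). On this event the output does not depend on the sign, and it fails for at least one sign. Averaging over the operators proves the claim. ∎

Every nonexpansive map is the reflected resolvent of a maximal monotone operator. The lower bounds therefore apply to splitting methods for general monotone inclusions with a fixed resolvent parameter. Smaller problem classes may admit faster rates, as Section 3.5 shows.

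### 3.4. Convergence bounds for the basic PGD and WLM-ADMM

For (1.1) with $L$-Lipschitz $\nabla g$, the PGD operator is
$$Tx=\operatorname{prox}_{sh}(x-s\nabla g(x)),\qquad 0<s\le1/L.$$
For (1.2), we use the weighted-Lagrangian proximal ADMM (WLM-ADMM) considered in [13], with constant positive definite matrices $W,M_x,M_z$. Following [27], we place the multiplier update between the two primal updates. For $w=(x,z,v)$, define $Tw=(x^+,z^+,v^+)$ by
$$\begin{aligned}
x^+&=\arg\min_{x'}\ g(x')+\langle v,Ax'\rangle+\tfrac12\|Ax'+Bz-c\|_W^2+\tfrac12\|x'-x\|_{M_x}^2,\\
v^+&=v+W(Ax^++Bz-c),\\
z^+&=\arg\min_{z'}\ h(z')+\langle v^+,Bz'\rangle+\tfrac12\|Ax^++Bz'-c\|_W^2+\tfrac12\|z'-z\|_{M_z}^2.
\end{aligned}$$
Its norm is $\|w\|_M^2=\|x\|_{M_x}^2+\|z\|_{M_z}^2+\|v+WBz\|_{W^{-1}}^2$.

**Theorem 3.5 (Objective bounds under $K$ arbitrary errors).** *Under Model 1, run Algorithm 1 with the steps (3.1), $\rho=1$ and $m=N-2K\ge1$. Multiply the returned state by $(m+1)/m$.*

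*(a) For PGD, the resulting point $\hat x$ and any solution $x^\star$ of (1.1) satisfy*
$$f(\hat x)-f(x^\star)\le\frac{\|x^\star-x^0\|^2}{2s(N-2K)}.$$

*(b) For WLM-ADMM, the resulting point $(\hat x,\hat z,\hat v)$, any solution $(x^\star,z^\star)$ of (1.2) and every $v$ satisfy*
$$g(\hat x)+h(\hat z)-g(x^\star)-h(z^\star)+\langle v,A\hat x+B\hat z-c\rangle\le\frac{\|(x^\star,z^\star,v)-w^0\|_M^2}{2(N-2K)}.$$

*Proof.* Let $T$ be nonexpansive, and write $w=w^{m-1}$. By (3.2), the rescaled output is $Tw$, and $Q_{m-1}(w,Tw)\le0$. With $r=\|w-Tw\|$, every $u$ therefore satisfies
$$\|w-u\|^2-\|Tw-u\|^2\le-mr^2+2r\|u\|\le\|u\|^2/m. \tag{3.8}$$

The PGD operator is nonexpansive. By [2, Lemma 2.3], $2s\,(f(Tw)-f(u))$ is at most the left side of (3.8). This proves (a).

For WLM-ADMM, the optimality conditions of the updates read
$$M(w-Tw)\in\big(\partial g(x^+)+A^\top v^+,\ \partial h(z^+)+B^\top v^+,\ c-Ax^+-Bz^+\big).$$
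The right side is a monotone operator evaluated at $Tw$, so $T$ is nonexpansive in $\|\cdot\|_M$. Take $u=(x^\star,z^\star,v)$. The subgradient inequalities bound the left side of (b) by
$$\langle M(w-Tw),Tw-u\rangle\le\tfrac12\left(\|w-u\|_M^2-\|Tw-u\|_M^2\right).$$
Now apply (3.8). ∎

Part (a) is the error-free term of (2.1) with $k=N-2K$. The extreme errors contribute nothing else.

### 3.5. Convergence bounds for an accelerated method

**Assumption 2.** In (1.1), $g(x)=\varphi(Cx)$, where $\varphi$ is convex with $1$-Lipschitz gradient and $\|C\|^2\le L$. The proximal maps of $h$ and of the conjugate $\varphi^*$ are available for all stepsizes. A solution satisfies $\|x^\star\|\le R$.

This covers regularized least squares and regression with smooth separable losses. Rescale $x$ so that $L=1$, and set
$$s_k=\frac{k+1}{4},\qquad\mu_k=\frac{24}{(k+1)(k+2)},\qquad\nu_k=\mu_k-\mu_{k+1}=\frac{2\mu_k}{k+3},$$
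$$M_k=\begin{pmatrix}s_k^{-1}I&-C^\top\\-C&s_kI\end{pmatrix}.$$
The state is $w=(x,y)$. Step $0$ has candidate $(0,\nabla\varphi(0))$ and always accepts. Step $k\ge1$ is a primal-dual step of Chambolle–Pock type [4] with a vanishing quadratic anchor:
$$\begin{aligned}
x^+&=\arg\min_u\ h(u)+\langle y,Cu\rangle+\frac{\mu_k}{2}\|u\|^2+\frac{1}{2s_k}\|u-x\|^2,\\
y^+&=\operatorname{prox}_{\varphi^*/s_k}\big(y+C(2x^+-x)/s_k\big),\\
&\text{assert}\quad\|w^+-w\|_{M_k}^2\le\nu_k\|x^+\|^2.
\end{aligned} \tag{3.9}$$
Including its assertion, the step uses three products with $C$ or $C^\top$.

**Theorem 3.6 (Acceleration under $K$ arbitrary errors).** *Consider Assumption 2 and Model 1, and let $m=N-2K\ge2$. Algorithm 1 with the steps (3.9) gives*
$$f(x^m)-f(x^\star)\le\frac{12LR^2}{m(m+1)}.$$
*Conversely, suppose a deterministic method accesses $C$ through at most three products with $C$ or $C^\top$ per iteration. In dimensions at least $9m+2$, its worst-case error is at least $3LR^2/(32(3m+1)^2)$, even for least squares.*

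*Proof.* Write $\Delta=w^+-w$ and $\mathcal A(x,y)=(\partial h(x)+C^\top y,\ \partial\varphi^*(y)-Cx)$. The optimality conditions of (3.9) are
$$-M_k\Delta-\mu_k(x^+,0)\in\mathcal A(w^+). \tag{3.10}$$
Since $\|C\|\le1$, we also have
$$0\preceq M_k\preceq2\operatorname{diag}(s_k^{-1}I,\ s_kI). \tag{3.11}$$

*The steps are self-checking.* At the state $(0,\nabla\varphi(0))$, we have $0\in\partial\varphi^*(y)$ and $\Delta_x=x^+$. Step $1$ gives $2C\Delta_x-s_1\Delta_y\in\partial\varphi^*(y^+)$. Monotonicity yields $s_1\|\Delta_y\|^2\le2\langle C\Delta_x,\Delta_y\rangle$. Thus $\|\Delta\|_{M_1}^2\le\|x^+\|^2/s_1=\nu_1\|x^+\|^2$, and step $1$ accepts.

Next suppose step $k\ge1$ accepts an arbitrary $w$. Let step $k+1$ map $w^+$ to $w^{++}$. Put $\Delta'=w^{++}-w^+$, $G=\|\Delta'\|_{M_{k+1}}^2$ and $j=k+1\ge2$. Subtract the two instances of (3.10) and take the inner product with $\Delta'$. Since $\varphi^*$ is $1$-strongly convex,
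$$G+\mu_{k+1}\|\Delta'_x\|^2+\|\Delta'_y\|^2\le\langle M_k\Delta,\Delta'\rangle+\nu_k\langle x^+,\Delta'_x\rangle.$$
By (3.11) and the accepted assertion,
$$2\langle M_k\Delta,\Delta'\rangle\le\nu_k\|x^+\|^2+\|\Delta'\|_{M_k}^2
=\nu_k\|x^+\|^2+G+\frac{4\|\Delta'_x\|^2}{j(j+1)}-\frac{\|\Delta'_y\|^2}{4}.$$
Combine these inequalities and complete the square in $x^{++}=x^++\Delta'_x$:
$$G+\left(\frac{48}{j(j+2)}-\frac4{j(j+1)}\right)\|\Delta'_x\|^2+\frac94\|\Delta'_y\|^2\le\nu_k\|x^{++}\|^2.$$
For $j\ge2$, the two coefficients are at least $\frac3j\cdot\frac8{j+1}$ and $\frac3j\cdot\frac{j+1}2$, respectively. By (3.11) at index $k+1$, the left side is at least $(1+3/j)G$. Since $\nu_k=(1+3/j)\nu_{k+1}$, step $k+1$ accepts.

*An accepted assertion certifies accuracy.* Let step $k\ge1$ accept, and put $(r_x,r_y)=-M_k\Delta$. By (3.11),
$$s_k\|r_x\|^2+s_k^{-1}\|r_y\|^2\le2\|\Delta\|_{M_k}^2\le\frac{4\mu_k}{k+3}\|x^+\|^2.$$
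We have $\mu_k^{-1}\le s_k(k+3)/4$ and $4s_k\le k+3$. Hence
$$\mu_k^{-1}\|r_x\|^2+\|r_y\|^2\le\mu_k\|x^+\|^2. \tag{3.12}$$
This is a relative-error condition of the type introduced in [25].

Set $d=r_x-\mu_kx^+$. By (3.10), $d-C^\top y^+\in\partial h(x^+)$ and $y^+=\nabla\varphi(Cx^++r_y)$. Smoothness and convexity of $\varphi$ at $Cx^++r_y$ give
$$\varphi(Cx^+)-\varphi(Cx^\star)\le\langle C^\top y^+,x^+-x^\star\rangle+\tfrac12\|r_y\|^2.$$
Add the subgradient inequality for $h$, and apply Young's inequality to $-\langle d,x^\star\rangle$:
$$\begin{aligned}
f(x^+)-f(x^\star)&\le\langle d,x^+-x^\star\rangle+\tfrac12\|r_y\|^2\\
&\le\frac{\|r_x\|^2}{2\mu_k}-\frac{\mu_k}2\|x^+\|^2+\frac12\|r_y\|^2+\frac{\mu_k}2\|x^\star\|^2
\le\frac{\mu_kR^2}{2}.
\end{aligned}$$
The upper bound follows from (3.2) with $k=m-1$.

*Lower bound.* We combine the classical quadratic instance [18, 19] with the sign ambiguity of Theorem 3.4. Let $t=3m$ and $h=0$. For orthonormal families $(u_i)$ and $(v_i)$, and $\lambda>0$, set
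$$\varphi(y)=\tfrac12\|y-\lambda v_0\|^2,\qquad C=\tfrac12\sum_{i=1}^{2t+1}(v_{i-1}-v_i)u_i^\top,\qquad\lambda^2=\frac{3R^2}{8(t+1)}.$$
Then $\|C\|\le1$. With $z_i=\langle u_i,x\rangle$, $z_0=2\lambda$ and $z_{2t+2}=0$,
$$f(x)=\tfrac18\sum_{i=0}^{2t+1}(z_{i+1}-z_i)^2.$$
The minimum is $\lambda^2/(4(t+1))$. It is attained by equally spaced $z_i$, at a point of norm at most $R$. If $z_{t+1}\le0$, then $f(x)\ge\lambda^2/(2(t+1))$.

Before answering product $i\le t$, choose $u_i$ and $v_i$ orthogonal to all vectors submitted so far in their respective spaces. Choose the remaining vectors in the same way after product $t$. Answer $i$ involves only vectors of index at most $i$. Thus the first $m$ iterations are correct for both signs of $u_{t+1}$. Answer $K$ further iterations with each sign. For one sign the output has $z_{t+1}\le0$, so its error is at least $\lambda^2/(4(t+1))$. ∎

### 3.6. Convergence bounds under round-off and random errors

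We now let every evaluation be inexact. Take $\rho=1$, and let $\bar T$ be $T$ followed by projection onto the ball of radius $2R$. A correct iteration at $x$ uses some $\hat y$ with $\|\hat y-\bar Tx\|\le\delta$. Projecting a $\delta$-accurate value of $Tx$ produces such a vector.

At a level $k<m$, use the step
$$x^+=\beta_k\hat y,\qquad\text{assert}\quad\|x^+-x^k\|\le\frac{\|x^+\|}{k+1}+2k\delta. \tag{3.13}$$
At a level $k\ge m$, compute a fresh $\hat y$ at $x^{m-1}$. Accept if the stored pair $(x^{m-1},x^m)$ satisfies the assertion of step $m-1$ and
$$\|\hat y-x^m/\beta_{m-1}\|\le2(k-m+1)\delta. \tag{3.14}$$

**Theorem 3.7 (Round-off together with extreme errors).** *Consider Assumption 1 with $\rho=1$ and Model 1. Let $m=N-2K\ge1$ and $3N^2\delta\le R$. Algorithm 1 with (3.13)–(3.14) gives*
$$\|x^m-Tx^m\|\le\frac{2R}{N-2K+1}+6N\delta.$$

*Proof.* We check the hypotheses of Lemma 3.1. Level $0$ is sound. Two correct evaluations at the same point differ by at most $2\delta$, so a correct acceptance at $k\ge m-1$ makes level $k+1$ sound.

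Suppose a correct iteration accepts at $k<m-1$. Any correct evaluation $\hat y'$ at $x^+$ satisfies
$$\|\hat y'-\hat y\|\le\frac{\|x^+\|}{k+1}+2(k+1)\delta.$$
Thus some $y'$ within $2(k+1)\delta$ of $\hat y'$ satisfies $\|y'-\hat y\|\le\|x^+\|/(k+1)$. By (3.4) and (3.3),
$$\|\beta_{k+1}y'-x^+\|-(1-\beta_{k+1})\|y'\|\le0.$$
The left side is $1$-Lipschitz in $y'$. Replacing $y'$ by $\hat y'$ gives the assertion (3.13) at level $k+1$.

Lemma 3.1 now provides a sound level between $m$ and $N$. The exact value $\bar Tx^{m-1}$ is a correct evaluation, so it satisfies (3.14) at that level. Put $x=x^m$, $y=\bar Tx$ and $t=2N\delta$. Then $\|x\|\le2R+t$. Combining (3.13) and (3.14) gives $\|y-x/\beta_{m-1}\|\le\|x\|/m+t$. By (3.4) and $(m+2)t\le2R$,
$$Q_m(x,y)\le2t\|x\|+mt^2\le6Rt.$$

It remains to remove the projection. Let $e=Tx-y$ and $r=\|x-y\|$. If $e\ne0$, then $y=2Re/\|e\|$. Hence $\langle e,y-x^\star\rangle\ge R\|e\|$, and
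$$\|x-x^\star\|^2\ge\|Tx-x^\star\|^2\ge\|y-x^\star\|^2+2R\|e\|.$$
It follows that $2R\|e\|\le Q_m(x,y)-(m+1)r^2+2Rr$. Therefore
$$\|x-Tx\|\le r+\|e\|\le2r-\frac{(m+1)r^2}{2R}+3t\le\frac{2R}{m+1}+3t.\qquad∎$$

**Corollary 3.8 (Random errors and limited memory).** *Under Model 2, fix $\gamma>0$ and set*
$$K=\left\lfloor pN+\sqrt{2pN\gamma}+\tfrac23\gamma\right\rfloor. \tag{3.15}$$
*The upper bounds of Theorems 3.4–3.7, with their other hypotheses unchanged, hold with probability at least $1-e^{-\gamma}$. Suppose in addition that $w^j$ is discarded whenever $w^{j+d}$ is stored, where $d\ge2$. The failure probability then increases by at most $N(4p(1-p))^d/(1-2p)^2$.*

*Proof.* The number of faults in any fixed window is stochastically dominated by a binomial variable with parameter $p$. Bernstein's inequality gives the first claim.

A discarded $w^j$ is needed only if the level leaves $j$, reaches $j+d$, and returns to $j$. Such an excursion has length $2l\ge2d$ and leaves $\Phi$ unchanged. At least $l$ of its iterations must be faulty. For a fixed window, this has probability at most $(4p(1-p))^l$ by the Chernoff bound. Sum over starting times and $l\ge d$. ∎

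### 3.7. Sharp bounds under entrywise errors

The gradient error model of [13] is stated entry by entry. This distinction matters: when $pn\gg1$, almost every evaluation under Model 3 contains faults.

Let $N_p(n,m)$ be the least number of evaluations with which a randomized method can guarantee $\|x-Tx\|\le2R/m$ with probability at least $1/2$ under Model 3. The guarantee must hold for every adversary and every $T$ satisfying Assumption 1 with $\rho=1$ in the standard norm. Write
$$D(a\|p)=a\log\frac ap+(1-a)\log\frac{1-a}{1-p},\qquad D_p=D(1-p\|p)=(1-2p)\log\frac{1-p}p.$$

**Theorem 3.9 (The cost of entrywise errors).** *Fix $p\in(0,1/2)$.*

*(a) For all $n,m\ge1$, we have $N_p(n,m)=O_p(m\log(2n))$.*

*(b) If $m\to\infty$ and $n\ge m^7$, then $N_p(n,m)\ge(1-o(1))\,m\log(n/m^4)/D_p$.*

*(c) If $m\to\infty$ and $\log m=o(\log n)$, then*
$$N_p(n,m)=(1+o(1))\,\frac{m\log n}{D_p}.$$

*Proof.* (a) An entrywise majority vote over $\lceil\log(16n)/D(\frac12\|p)\rceil$ evaluations is exact with probability at least $15/16$. Use one vote in each iteration of Theorem 3.4(a), with $N=3m$ and $K=m$. By Markov's inequality, more than $m$ votes fail with probability at most $3/16$.

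(b) Fix $\eta\in(0,1)$. Put $\Lambda=\log(n/m^4)$ and $m'=\lfloor(1-\eta)m\rfloor$. We show that a method using $N<(1-\eta)^3m\Lambda/D_p$ evaluations succeeds with probability $o(1)$ on a random operator.

Use (3.5) with $m'$ in place of $m$, $\rho=1$ and $\tau=R/m^2$. Take $u_i=e_{j_i}$ for uniformly drawn distinct coordinates $j_0,\dots,j_{m'}$. Here $R'=4R$, so a point lists at most $\Gamma=16m^4$ coordinates, in the sense of the proof of Theorem 3.4(c). For large $m$, the right side of (3.6) exceeds $2R/m$. A successful output must therefore list $j_{m'}$. We regard the output as a final, unanswered query.

*Phases.* Start in phase $0$. Phase $t$ ends when a newly submitted query lists $j_t$. The answer to that query belongs to phase $t+1$. Call it a *jump* if a query submitted during phase $t$ lists some $j_i$ with $i>t$.

Before any jump, a true answer in phase $t$ is a vector supported on $j_0,\dots,j_{t-1}$, plus $\lambda e_{j_t}$. Both that vector and the number $\lambda\ge0$ are determined by the query and $j_0,\dots,j_{t-1}$. The adversary leaves those $t$ coordinates intact. At every other faulty coordinate, it exchanges the values $0$ and $\lambda$. The answer is then determined by known quantities and the bits
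$$\omega_j=\mathbf 1\{j=j_t\}\oplus\xi_j,\qquad j\notin\{j_0,\dots,j_{t-1}\},$$
where the fault indicators $\xi_j$ are independent Bernoulli$(p)$ variables.

Consider an ideal game in which the player always receives these bits and is told $j_t$ when phase $t$ ends. The player can simulate the method up to the first jump. In this game, the coordinates $j_i$ with $i>t$ remain uniform given $j_t$ and everything observed. Hence
$$\mathbb P(\text{a jump occurs})\le\frac{(N+1)m'\Gamma}{n-m'}=O\!\left(\frac{m^6\log n}{n}\right)=o(1).$$

*Length of a phase.* Put $q=\lfloor(1-\eta)\Lambda/D_p\rfloor$. Call a phase *short* if it is completed after at most $q$ answers. In the ideal game, condition on the method's random seed and the history at the start of phase $t$. Then $j_t$ is uniform on $n-t$ coordinates.

Let $\omega$ be the array of bits for the next $q$ answers, generated as if the phase continued. Let $\mathcal L(\omega)$ be the union of the lists of the resulting queries. Then $|\mathcal L(\omega)|\le(q+1)\Gamma$, and the phase is short only if $j_t\in\mathcal L(\omega)$.

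Let $\mathbb P_j$ be the law of $\omega$ given $j_t=j$, and let $\mathbb P_\emptyset$ be its law when all bits are Bernoulli$(p)$. The log-likelihood ratio is
$$Z_j=\log\frac{d\mathbb P_j}{d\mathbb P_\emptyset}=\log\frac{1-p}{p}\ \sum_{l=1}^q(2\omega_j^l-1).$$
Under $\mathbb P_j$, this is a sum of $q$ independent bounded variables with mean $D_p$. With $H=(1-\eta/2)\Lambda$,
$$\begin{aligned}
\mathbb P(\text{phase is short})
&\le\frac1{n-t}\sum_j\Big(\mathbb P_j(Z_j>H)+e^H\,\mathbb P_\emptyset(j\in\mathcal L)\Big)\\
&\le o(1)+\frac{e^H(q+1)\Gamma}{n-t}
=o(1)+O(\Lambda e^{-\eta\Lambda/2})=o(1).
\end{aligned}$$
The estimate is uniform in $t$ and in the history. By Markov's inequality, fewer than $\eta(m'+1)$ phases are short with probability $1-o(1)$. On that event, completing all phases takes at least
$$(1-\eta)(m'+1)(q+1)\ge(1-\eta)^3m\Lambda/D_p>N$$
answers. Without a jump, the output therefore cannot list $j_{m'}$. Averaging over the operators and letting $\eta\to0$ proves (b).

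(c) The lower bound follows from (b). For the upper bound, fix $\eta>0$ and choose $\alpha\in(p,1/2)$ with $D(1-\alpha\|p)\ge D_p/(1+\eta)$. Repeat each evaluation
$$q=\left\lceil\frac{(1+\eta)\log n}{D(1-\alpha\|p)}\right\rceil$$
times. In each coordinate, keep a value that occurs at least $(1-\alpha)q$ times. If there is none, use zero.

Keeping a wrong value requires at least $(1-\alpha)q$ faults in that coordinate. By the Chernoff bound, this happens in some coordinate with probability at most $n^{-\eta}$.

Let $J$ be the set of coordinates with more than $\alpha q$ faults. All other coordinates are recovered exactly. The set $J$ is independent of the query, and each coordinate belongs to it with probability at most $e^{-qD(\alpha\|p)}\le n^{-4\zeta}$, for a constant $\zeta>0$. Markov's inequality gives
$$\mathbb P\Big(\sum_{j\in J}(Tx)_j^2>n^{-2\zeta}\|Tx\|^2\Big)\le n^{-2\zeta}.$$
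Thus $m$ successive estimates all have error at most $n^{-\zeta}\|Tx\|$ with probability at least $1-m(n^{-\eta}+n^{-2\zeta})=1-o(1)$.

Project these estimates onto the ball of radius $2R$, and use them in Theorem 3.7 with $N=m$ and $K=0$. All queries have norm at most $2R$, so $\|Tx\|\le4R$ and we may take $\delta=4Rn^{-\zeta}$. Since $m^3n^{-\zeta}\to0$, the hypothesis of that theorem eventually holds and
$$\|x^m-Tx^m\|\le\frac{2R}{m+1}+24mRn^{-\zeta}\le\frac{2R}{m}.$$
The method uses $mq\le m\big((1+\eta)^2\log n/D_p+1\big)$ evaluations. Let $\eta\to0$. ∎

Parts (a) and (b) give the order $m\log n$ throughout the range $n\ge m^7$. The optimal decoder in (c) does not recover every entry. It avoids false values and tolerates a few missing ones. A majority vote that recovers every entry has the constant $1/D(\frac12\|p)$ in place of $1/D_p$, which is about $2.8$ times larger at $p=0.01$.

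## 4. NUMERICAL EXAMPLE

We evaluate the bounds for the sparse MPC formulation used in [13]. The figures below come from the formulas; no simulation is involved. The objective has the form
$$f(\Delta U)=\|H^{1/2}\Delta U-d\|^2+\lambda\|\Delta U\|_1,\qquad H\succ0.$$
Assumption 2 holds with $C=\sqrt2H^{1/2}$, $\varphi(y)=\frac12\|y-\sqrt2d\|^2$ and $L=2\|H\|$. In (3.9), the $x$-update is a soft-thresholding operation and the $y$-update is affine.

Suppose that iterations fail with probability $p=0.01$ under Model 2, and that the others are exact. We require $f-f(x^\star)\le10^{-6}LR^2$ with failure probability $10^{-9}$.

Theorem 3.6 gives $m=3464$. With $\gamma=\log10^9$, the pair $N=3642$, $K=89$ satisfies (3.15). Protection against errors of unlimited size therefore adds $178$ iterations, about $5\%$. Keeping only nine states adds less than $10^{-9}$ to the failure probability.

For comparison, the FISTA bound $2LR^2/(k+1)^2$ [2] calls for $1414$ exact steps, each using two matrix products rather than three. A uniform voting rule that makes all these steps correct with the same confidence needs at least seven evaluations per step, because $1414\,p^6>10^{-9}$. That is at least $9898$ evaluations.

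## 5. CONCLUSIONS

We determined the cost of extreme errors in two settings. An arbitrarily wrong evaluation of a nonexpansive or contractive operator costs exactly two evaluations. Independent entrywise errors multiply the cost by $(1+o(1))\log n/D_p$ in high dimension. The price of two iterations per error also suffices for PGD, proximal ADMM and an accelerated composite method.

Several questions remain open. Theorem 3.6 uses the structure $g=\varphi\circ C$ and does not cover a general smooth function given only by its gradient. The term $6N\delta$ in Theorem 3.7 is larger than the $O(\delta\log N)$ that (2.2) gives without extreme errors. We have also not determined the optimal constant under Model 2, or the entrywise complexity when $n<m^7$.

## REFERENCES

[1] G. Aupy, A. Benoit, M. Fasi, Y. Robert, H. Sun, and B. Uçar, *Coping with silent errors in HPC applications*, Inria Research Report 8825, 2015.

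[2] A. Beck and M. Teboulle, *A fast iterative shrinkage-thresholding algorithm for linear inverse problems*, SIAM J. Imaging Sci., 2 (2009).

[3] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, *Lower bounds for finding stationary points I*, Math. Program., 184 (2020).

[4] A. Chambolle and T. Pock, *A first-order primal-dual algorithm for convex problems with applications to imaging*, J. Math. Imaging Vision, 40 (2011).

[5] E. Coleman and M. Sosonkina, *Fault tolerance of accelerated asynchronous fixed-point iterations on flexible computing infrastructure*, arXiv:2605.28426, 2026.

[6] J. Diakonikolas, *Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities*, COLT, 2020.

[7] J. Diakonikolas, *Solving stochastic fixed-point equations with high probability*, arXiv:2607.09097, 2026.

[8] U. Feige, P. Raghavan, D. Peleg, and E. Upfal, *Computing with noisy information*, SIAM J. Comput., 23 (1994).

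[9] P. Gács and A. Gál, *Lower bounds for the complexity of reliable Boolean circuits with noisy gates*, IEEE Trans. Inform. Theory, 40 (1994).

[10] M. Gösgens and B. P. G. Van Parys, *Subgradient methods for nonsmooth convex functions with adversarial errors*, arXiv:2510.03072, 2025.

[11] Y. Gu and Y. Xu, *Optimal bounds for noisy sorting*, STOC, 2023.

[12] B. Halpern, *Fixed points of nonexpanding maps*, Bull. Amer. Math. Soc., 73 (1967).

[13] A. Hamadouche, A. M. Wallace, and J. F. C. Mota, *Improved convergence bounds for operator splitting algorithms with rare extreme computational errors*, arXiv:2306.16964, 2023.

[14] A. Hamadouche, Y. Wu, A. M. Wallace, and J. F. C. Mota, *Sharper bounds for proximal gradient algorithms with errors*, arXiv:2203.02204, 2022.

[15] D. Kim, *Accelerated proximal point method for maximally monotone operators*, Math. Program., 190 (2021).

[16] J. Lee, *Optimal oracle complexity of dual Halpern iteration in normed spaces*, arXiv:2610.26484, 2026.

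[17] F. Lieder, *On the convergence rate of the Halpern-iteration*, Optim. Lett., 15 (2021).

[18] A. S. Nemirovsky, *Information-based complexity of linear operator equations*, J. Complexity, 8 (1992).

[19] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.

[20] J. Park and E. K. Ryu, *Exact optimal accelerated complexity for fixed-point iterations*, ICML, 2022.

[21] R. L. Rivest, A. R. Meyer, D. J. Kleitman, K. Winklmann, and J. Spencer, *Coping with errors in binary search procedures*, J. Comput. System Sci., 20 (1980).

[22] P. Sao and R. Vuduc, *Self-stabilizing iterative solvers*, ScalA, 2013.

[23] M. Schmidt, N. Le Roux, and F. Bach, *Convergence rates of inexact proximal-gradient methods for convex optimization*, NIPS, 2011.

[24] L. J. Schulman, *Coding for interactive communication*, IEEE Trans. Inform. Theory, 42 (1996).

[25] M. V. Solodov and B. F. Svaiter, *A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator*, Set-Valued Anal., 7 (1999).

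[26] M. Stoyanov and C. Webster, *Numerical analysis of fixed point algorithms in the presence of hardware faults*, SIAM J. Sci. Comput., 37 (2015).

[27] D. Sun, Y. Yuan, G. Zhang, and X. Zhao, *Accelerating preconditioned ADMM via degenerate proximal point mappings*, SIAM J. Optim., 35 (2025).

[28] J. von Neumann, *Probabilistic logics and the synthesis of reliable organisms from unreliable components*, in Automata Studies, Princeton University Press, 1956.
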